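# Exact storage limits for renewable Huber estimation in Gaussian regression of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A renewable estimator reads $b$ batches of $n$ observations once and carries only a summary between batches. We determine, with exact constants, how close it can come to the Huber estimator computed from all $N=bn$ observations. The model has $p$ standard Gaussian covariates and standard Gaussian errors, and $p$, $n/p$ and $b$ grow at least like a power of $N$. With between $Cp\log N$ and $o(p^2)$ bits of storage, the optimal Euclidean distance is an explicit multiple of $p\sqrt{\log b}/N$. For a fixed integer $r\ge1$ and between $Cp^{r+1}\log N$ and $o(\min\{p^{r+2},p\sqrt{np}\})$ bits, it is an explicit multiple of $\{\Gamma(r-\frac12)/r!\}^{1/2}p^{5/4}n^{-1/4}/N$. The lower bounds allow arbitrary randomized updates. Distance $o_P(N^{-1/2})$ is therefore attainable exactly when $p^2\log N=o(N)$ in the first range, and exactly when $p^5=o(N^2n)$ in the others. In the first range we also find the minimax squared error to second order: limited storage costs $(1+o(1))\,p\log b$ observations.

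**MSC2020 subject classifications:** Primary 62J05; secondary 62C20, 62F35, 68W27.

**Keywords and phrases:** Huber loss, streaming data, memory lower bound, growing dimension, Hermite expansion.

## 1. Introduction

When data arrive in batches that cannot be kept, an estimate has to be updated from the current batch and a summary of the past. The usual benchmark is the estimate that pooling all batches would have produced. Schifano et al. (2016) constructed such updates for estimating equations. Luo and Song (2020) introduced renewable estimation for generalized linear models, which keeps an estimate and an accumulated Hessian. Quadratic summaries remain standard in recent robust procedures, such as those of Cao and Wang (2026) and Wang et al. (2026).

We work with the linear model
$$y_i=x_i^\top\beta_0+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad i=1,\dots,N, \tag{1.1}$$
observed in batches $D_1,\dots,D_b$ of size $n$. Let $\psi(t)=\max\{-\tau,\min(t,\tau)\}$ be the derivative of the Huber loss. The pooled estimator $\hat\beta$ of Huber (1973) solves
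$$U(\hat\beta)=0,\qquad U(\beta)=\sum_{i=1}^N x_i\psi(y_i-x_i^\top\beta). \tag{1.2}$$
Jiang, Liang and Yu (2024) smoothed $\psi$ and obtained a renewable version that stores $p^2+p$ numbers. Their Theorem 2.2 gives asymptotic normality when $p=o(\min\{n,\sqrt{N/\log N}\})$. Its argument rests on a linear expansion of the whole vector, which $\hat\beta$ shares. The underlying property of a renewable estimator $T$ is thus
$$\sqrt N\,\|T-\hat\beta\|\to0\quad\text{in probability}. \tag{1.3}$$
We ask how large $p$ can be in (1.3) for any update rule, and how the answer depends on storage.

Earlier results do not settle this. Frostig et al. (2015) matched the risk of the empirical risk minimizer to first order with linear storage. Dagan, Kur and Shamir (2019) proved quadratic storage bounds for regression on specially constructed data sets. Sharan, Sidford and Valiant (2019) and OpenAI (2026) proved memory–sample tradeoffs for Gaussian regression with very small or zero noise. Li, Lin and Woodruff (2023) found the size of sketches for nonsmooth losses on worst-case data in fixed dimension, up to logarithms. Quan and Lin (2022) and Wu, Wang and Deng (2026) studied the memory needed for nonparametric regression and mean estimation. To our knowledge, no exact limit is known for a noisy regression stream of growing dimension.

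We assume Gaussian covariates and errors, and polynomial growth of $p$, $n/p$ and $b$ (conditions **C1** and **C2** below). Our contributions are as follows.

1. We find the optimal distance to $\hat\beta$, including its constant, in the storage ranges listed in the abstract. It forms a staircase with steps near $p^2,p^3,\dots$ bits.
2. The condition $p=o(\sqrt{N/\log N})$, logarithm included, is the exact boundary for (1.3) with between $Cp\log N$ and $o(p^2)$ bits. With between $Cp^2\log N$ and $o(p\sqrt{np})$ bits, the exact boundary is $p=o(N^{2/5}n^{1/5})$.
3. In the first of these ranges, the minimax squared error for $\beta_0$ is $p/N+(1+o(1))p^2\log b/N^2$.

Several ingredients have precedents. Lemma 4 is a linear version of the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Yang, Grover and Kar (2017) studied the accumulation of compression errors along a chain. Ghorbani et al. (2021) found a staircase indexed by polynomial degree for random features. Huggins, Adams and Broderick (2017) proposed polynomial summaries. Smoothing with dimension-dependent bandwidths appears in Chen, Liu and Zhang (2019) and He et al. (2023).

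Section 2 states the lower bound, and Section 3 constructs estimators that attain it. Section 4 gives the consequences for dimension and risk, and Section 5 concludes. The proofs are in Appendix A.

## 2. Limits of renewable estimation

### 2.1. Estimators with limited storage

An *$M$-bit estimator* has the form
$$S_j=F_j(S_{j-1},D_j,\omega)\in\{0,1\}^M,\quad j=1,\dots,b,\qquad T=F_{b+1}(S_b,\omega).$$
Here $S_0$ is fixed, $\omega$ is an independent random seed, and the $F_j$ are arbitrary measurable maps. There is no limit on the time or working space used within a batch. The estimator of Jiang, Liang and Yu (2024), with $O(\log N)$ bits per stored number, has $M=O(p^2\log N)$.

### 2.2. Large sample lower bound

Limits are taken as $N\to\infty$ under the following conditions.

**C1.** The variables $x_i\sim\mathcal N(0,I_p)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are all independent, and $\tau\in(0,\infty)$ is fixed.

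**C2.** For some fixed $c>0$, $\min\{p,\,n/p,\,b\}\ge N^c$.

**C3.** For a fixed integer $r\ge0$, $M=o(p^{r+2})$. If $r\ge1$, also $M=o(p\sqrt{np})$.

**Remark 2.1.** Condition **C1** is a special case of the distributional assumptions of Jiang, Liang and Yu (2024), so a lower bound under **C1** limits what can be proved in their model. In **C3**, $\sqrt{np}$ is the order of the number of first-batch residuals within estimation error of $\pm\tau$. The condition rules out storing those observations.

Let $\varphi$ be the standard normal density, $\zeta$ the Riemann zeta function, and $A=P(|\varepsilon_1|\le\tau)$. Define
$$\Delta_0^2=Ap^2\log b,\qquad \Delta_r^2=2\varphi(\tau)\,\zeta(3/2)\,\gamma_r\,\frac{p^{5/2}}{\sqrt n},\qquad \gamma_r=\frac{\Gamma(r-\frac12)}{3\pi\, r!}\quad(r\ge1).$$

**Theorem 2.1.** *Assume* **C1**–**C3** *and draw $\beta_0\sim\mathcal N(0,I_p/p)$ independently. For every sequence of $M$-bit estimators and every $\delta>0$,*
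$$P\left\{\|T-\hat\beta\|\ge(1-\delta)\frac{\Delta_r}{AN}\right\}\to1 .$$
*Consequently, the same holds along some deterministic sequence with $\|\beta_0\|\le2$. For $r=0$ the result also holds for least squares, that is, for $\tau=\infty$ and $A=1$.*

## 3. Estimators that attain the limits

### 3.1. Methodology

Let $\check\beta_j$ be the least squares estimate from $D_j$ alone. Put
$$\bar\beta_j=\frac1j\sum_{l\le j}\check\beta_l,\qquad \bar\beta_0=\bar\beta_1,\qquad h_j=\sqrt{\frac p{jn}} .$$
For $r=0$ we replace each batch Hessian by its expectation:
$$U_0(\beta)=\sum_{j=1}^b\Big\{\sum_{i\in D_j}x_i\psi(y_i-x_i^\top\bar\beta_{j-1})-nA(\beta-\bar\beta_{j-1})\Big\}. \tag{3.1}$$

For $r\ge1$, write $e_i=y_i-x_i^\top\bar\beta_j$ for $i\in D_j$. When $D_j$ is discarded, each error $\varepsilon_i$ is known only up to a Gaussian perturbation of size about $h_j$. We therefore keep the best polynomial approximation to $\psi$ under that perturbation. Let $\xi\sim\mathcal N(0,1)$, let $\psi_h(e)=E\psi(e+h\xi)$, and let $H_d$ be the monic Hermite polynomials. Set
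$$U_r(\beta)=\sum_{j=1}^b\sum_{i\in D_j}x_i\sum_{d=0}^r\frac{h_j^d}{d!}\,\psi_{h_j}^{(d)}(e_i)\,H_d\!\left(\frac{x_i^\top(\bar\beta_j-\beta)}{h_j}\right). \tag{3.2}$$
This polynomial map has $O(p^{r+1})$ coefficients, and each is a sum over batches. In particular, $U_1$ is affine with slope $-\tilde J$, where
$$\tilde J=\sum_j\sum_{i\in D_j}x_ix_i^\top\psi'_{h_j}(e_i).$$
The estimators are defined by
$$U_0(T_0)=0,\qquad U_1(T_1)=0,\qquad T_r=T_1+\frac{U_r(T_1)}{AN}\quad(r\ge2). \tag{3.3}$$

### 3.2. Algorithm and large sample properties

**Algorithm 1** (renewable estimation of degree $r$).

1. For $j=1,\dots,b$, read $D_j$ and update $\bar\beta_j$. Add the contribution of $D_j$ to the coefficients of $U_r$, and to those of $U_1$ if $r\ge2$. Discard $D_j$.
2. Return $T_r$ from (3.3).

**Theorem 3.1.** *Assume* **C1** *and* **C2**, *and fix $r\ge0$. If $r\ge2$, assume also that $p^{r+1}\log N=o(p\sqrt{np})$. Then Algorithm 1 can be run with $C_rp^{r+1}\log N$ bits, for a constant $C_r$, so that*
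$$\frac{AN}{\Delta_r}\,\|T_r-\hat\beta\|\to1$$
*in probability, uniformly over $\|\beta_0\|\le2$.*

**Remark 3.1.** The estimator $T_1$ has the same order of storage as that of Jiang, Liang and Yu (2024). It smooths the score as well as the Hessian, and its bandwidth exceeds the one in their Theorem 2.2 by more than a factor $p$. The constant $\gamma_1$ is an integrated squared linearization error (Lemma 2). For the unsmoothed tangent line, the same integral is $E|\xi|^3/3=2^{3/2}\gamma_1$. Our estimators use knowledge of the distributions in **C1**.

## 4. Consequences for dimension and risk

Table 1 evaluates the matching bounds at the customary $\tau=1.345$. Storing a Hessian changes the rate. Storing a third-order tensor then exactly halves the distance, since $\gamma_2=\gamma_1/4$.

**Table 1.** *Optimal distance under* **C1** *and* **C2**. *The last three rows require $M=o(p\sqrt{np})$.*

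| Storage in bits | Optimal $N\Vert T-\hat\beta\Vert$ |
|---|---|
| $C_0\,p\log N\le M=o(p^2)$ | $1.10\,p\sqrt{\log b}$ |
| $C_1p^2\log N\le M=o(p^3)$ | $0.485\,p\,(p/n)^{1/4}$ |
| $C_2p^3\log N\le M=o(p^4)$ | $0.242\,p\,(p/n)^{1/4}$ |
| $C_3p^4\log N\le M=o(p^5)$ | $0.171\,p\,(p/n)^{1/4}$ |

**Corollary 4.1.** *Assume* **C1** *and* **C2**, *and require (1.3) uniformly over $\|\beta_0\|\le2$.*

*(a) If $C_0p\log N\le M=o(p^2)$, an $M$-bit estimator can achieve this if and only if $p^2\log N=o(N)$.*

*(b) If $C_1p^2\log N\le M=o(p\sqrt{np})$, an $M$-bit estimator can achieve this if and only if $p^5=o(N^2n)$.*

Property (1.3) concerns all unit contrasts at once. Its failure does not exclude asymptotic normality of a single fixed contrast. The loss from subquadratic storage does, however, appear in the risk.

**Corollary 4.2.** *Assume* **C1**, **C2** *and $C_0p\log N\le M=o(p^2)$. With the infimum taken over $M$-bit estimators,*
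$$\inf_T\sup_{\|\beta_0\|\le2}E\|T-\beta_0\|^2=\frac pN+(1+o(1))\frac{p^2\log b}{N^2}.$$

Least squares on $t$ observations has risk $p/(t-p-1)$. The storage limit is therefore equivalent to discarding $(1+o(1))\,p\log b$ observations.

## 5. Conclusion

In the Gaussian model with polynomial growth and known covariance, $O(p)$ stored numbers suffice for (1.3) throughout the dimension range of Theorem 2.2 of Jiang, Liang and Yu (2024). Beyond that range, $o(p^2)$ bits do not suffice. A suitably smoothed Hessian extends the range to $p=o(N^{2/5}n^{1/5})$. No summary of $o(p\sqrt{np})$ bits extends it further.

We have not determined the optimal distance in the logarithmic windows between the rows of Table 1, or for non-Gaussian errors. For the original recursion of Jiang, Liang and Yu, our results give only a lower bound.

## Appendix A: Proof of main results

Write $L=\log N$ and $W=U(\beta_0)=\sum_ix_i\psi(\varepsilon_i)$. Matrix norms are spectral unless marked $F$. The notation $a\prec a'$ means $a\le CL^Ca'$. By **C2**, any fixed positive power of $1/p$, $h_1$ or $1/b$ absorbs such factors. We often use
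$$Nh_b^2=p,\qquad \sum_jnh_j\le2Nh_b,\qquad \Delta_r\asymp ph_1^{1/2}\quad(r\ge1).$$

Besides the inequalities of Bernstein and Anderson and the Gaussian Poincaré inequality, we need three published results.

**(T1)** (Davidson and Szarek, 2001.) A $t\times p$ standard Gaussian matrix has all its singular values in $[\sqrt t-\sqrt p-u,\sqrt t+\sqrt p+u]$ with probability at least $1-2e^{-u^2/2}$.

**(T2)** (Chen, Dafnis and Paouris, 2015.) Let $(e_i)$ be jointly Gaussian, with correlation matrix at most $\kappa I$. Then $E\prod f_i(e_i)\le\prod\{Ef_i(e_i)^\kappa\}^{1/\kappa}$ for nonnegative measurable $f_i$.

Applied to exponentials, (T2) extends Bernstein's inequality to $\sum f_i(e_i)$ for bounded $f_i$ when $\kappa\le2$, with different constants. Letting the exponential parameter tend to zero gives $\operatorname{Var}\sum f_i(e_i)\le\kappa\sum\operatorname{Var}f_i(e_i)$.

**(T3)** (Talagrand, 1996.) A random vector $\eta\in\mathbb R^q$ can be coupled with $\xi\sim\mathcal N(0,I_q)$ so that $E\|\eta-\xi\|^2\le2\,\mathrm{KL}\{\mathrm{law}(\eta)\,\|\,\mathcal N(0,I_q)\}$.

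Let $X_{\mathcal I}$ have rows $x_i^\top$, $i\in\mathcal I$. By (T1) and union bounds, with probability tending to one and uniformly in $i$, $j$ and $\mathcal I$,
$$X_{D_j}^\top X_{D_j}=n\{I_p+o(1)\},\qquad \|x_i\|^2=p\{1+o(1)\},\qquad \|X_{\mathcal I}\|^2\le C(p+|\mathcal I|L). \tag{A.1}$$
Put $\theta_j=\bar\beta_j-\beta_0$. For $i\in D_j$, put $v_i=x_i^\top\theta_j=\varepsilon_i-e_i$ and $\mu_i=x_i^\top(\check\beta_j-\bar\beta_j)$. Given a design satisfying (A.1), $\theta_j$ is centered Gaussian with covariance $\{I_p+o(1)\}/(jn)$. Hence, with probability tending to one and uniformly for $j\ge1$ and $i\in D_j$,
$$\|\theta_j\|=\{1+o(1)\}h_j,\qquad |v_i|\le Lh_j,\qquad |\mu_i|\le Lh_1. \tag{A.2}$$
Conditions **C1** and **C2** are assumed in all the lemmas.

**Lemma 1.** *(a) For $t\in\{n,N\}$ and fixed $K$,*
$$\sup_{\|\theta\|\le K\sqrt{p/t}}\Big\|\sum_{i\le t}x_i\{\psi(\varepsilon_i-x_i^\top\theta)-\psi(\varepsilon_i)\}+tA\theta\Big\|=O_P(p).$$
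*(b) Both $\tilde J$ and $J(\theta)=\sum_ix_ix_i^\top1(|\varepsilon_i-x_i^\top\theta|\le\tau)$ equal $N\{AI_p+o_P(1)\}$, uniformly over $\|\theta\|\le Lh_b$.*

*(c) $\|\hat\beta-\beta_0\|=O_P(h_b)$ and $\max_i|x_i^\top(\hat\beta-\beta_0)|=O_P(\sqrt L\,h_b)$.*

*Proof.* (a) Let $s=K\sqrt{p/t}$. By Gaussian integration by parts, each summand has mean
$$-\theta\, P(|\varepsilon_1-x_1^\top\theta|\le\tau)=-A\theta+O(\|\theta\|^3), \tag{A.3}$$
and $ts^3=o(p)$. Take the inner product with $a$ and write $\theta=su$, where $a$ and $u$ range over the unit ball. As $\psi$ is 1-Lipschitz, the increments of a summand have sub-exponential norm at most $Cs(\|a-a'\|+\|u-u'\|)$. Chaining over $2^{-l}$-nets with Bernstein's inequality bounds the centered sum by $O_P\{s\sum_{l\ge1}2^{-l}(\sqrt{tpl}+pl)\}=O_P(p)$.

(b) For $J(0)$, apply (T1) to the rows with $|\varepsilon_i|\le\tau$. Uniformly in $\theta$, only $O_P(Nh_1^{1/2})$ indices satisfy $\big||\varepsilon_i|-\tau\big|\le h_1^{1/2}$ or $|x_i^\top\theta|>h_1^{1/2}$. By (A.1), they contribute $o_P(N)$. At the other indices, the weights in $J(\theta)$ equal those in $J(0)$. By (A.2), the weights in $\tilde J$ differ from them by $o(1)$.

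(c) The first claim follows from (b), convexity and $\|W\|=O_P(\sqrt{Np})$. Let $\hat\beta^{(i)}$ be the estimator without observation $i$. Removing that observation changes the gradient by $O(\sqrt p)$ and the Hessian by $o(N)$. Thus $\max_i\|\hat\beta-\hat\beta^{(i)}\|=O_P(\sqrt p/N)$. Since $\hat\beta^{(i)}$ is independent of $x_i$, a Gaussian tail bound and a union bound give the second claim. □

Part (a) and the first claim of (c) also hold for $\tau=\infty$. Only these are used when $r=0$.

For $r\ge1$, let $a_d(t)=E\{(t+\xi)_+H_d(\xi)\}$ and
$$g(t,z)=(t+z)_+-\sum_{d=0}^ra_d(t)H_d(z)/d! .$$
Since $\psi(t)=(t+\tau)_+-(t-\tau)_+-\tau$, the approximation error in (3.2) is
$$\rho_h(e,v):=\psi(e+v)-\sum_{d=0}^r\frac{h^d}{d!}\psi_h^{(d)}(e)H_d\Big(\frac vh\Big)=h\Big\{g\Big(\frac{e+\tau}h,\frac vh\Big)-g\Big(\frac{e-\tau}h,\frac vh\Big)\Big\}. \tag{A.4}$$

**Lemma 2.** *Wherever the derivative exists,*
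$$|g(t,z)|+|\partial_zg(t,z)|\le C(1+|z|)^r\{e^{-|t|}+1(|t|\le|z|)\}.$$
*Moreover, $Eg(t,\xi)^2\le Ce^{-|t|}$ and $\int Eg(t,\xi)^2dt=\gamma_r$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Then $a_0=t\Phi+\varphi$, $a_1=\Phi$, and $a_d=\varphi^{(d-2)}$ for $d\ge2$. The pointwise bound follows by considering $t>|z|$, $t<-|z|$ and $|t|\le|z|$ separately. It implies the bound on $Eg^2$. By the identities of Parseval and Plancherel,
$$\int Eg(t,\xi)^2dt=\sum_{d>r}\frac1{d!}\int\{\varphi^{(d-2)}\}^2=\sum_{d>r}\frac{\Gamma(d-\frac32)}{2\pi\,d!}=\sum_{d>r}(\gamma_{d-1}-\gamma_d)=\gamma_r.\qquad\square$$

**Lemma 3.** *Fix $r\ge0$, and assume $p^2\le N$ if $r\ge2$. Then*
$$AN(\hat\beta-T_r)=W-U_r(\beta_0)+o_P(\Delta_r). \tag{A.5}$$
*Also, $W-U_r(\beta_0)=V+o_P(\Delta_r)$ for a random vector $V$ with $E\|V\|^2\le\{1+o(1)\}\Delta_r^2$.*

*Proof.* **The case $r=0$.** Lemma 1 gives $AN(\hat\beta-\beta_0)=W+O_P(p)$, while $AN(T_0-\beta_0)=U_0(\beta_0)$. This proves (A.5).

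Batch $j$ contributes
$$\sum_{i\in D_j}x_i\{\psi(\varepsilon_i)-\psi(\varepsilon_i-x_i^\top\theta_{j-1})\}-nA\theta_{j-1}$$
to $W-U_0(\beta_0)$. For $j=1$ this is $O_P(p)$ by Lemma 1(a). For $j\ge2$, multiply it by the indicator that $\theta_{j-1}$ satisfies the norm bound in (A.2). With probability tending to one, this changes no term.

Given the past, the resulting term has mean $O(nh_{j-1}^3)$ by (A.3), and these means sum to $o(p)$. Since
$$E\{\psi(\varepsilon_1)-\psi(\varepsilon_1-v)\}^2\le Av^2+C|v|^3,$$
its conditional covariance has trace at most $\{A+o(1)\}nph_{j-1}^2=\{A+o(1)\}p^2/(j-1)$. Take $V$ to be the sum of the conditionally centered terms.

**The case $r\ge1$.** Put
$$R(\theta)=(U-U_r)(\beta_0+\theta)=\sum_j\sum_{i\in D_j}x_i\,\rho_{h_j}(e_i,v_i-x_i^\top\theta).$$
Condition on the design and on all the $\check\beta_j$, assume (A.1) and (A.2), and write $E'$ for the conditional expectation. The $v_i$ are now fixed. The vector $(e_i)$ is Gaussian with means $\mu_i$. Its covariance is a projection with diagonal entries $1-O(h_1^2)$, so (T2) applies with $\kappa=1+o(1)$.

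The density of $e_i$ at $\pm\tau+h_jt$ is $\varphi(\tau)+O(Lh_1+h_j|t|)$. Integrate (A.4) against it and use Lemma 2. The leading contributions of the two kinks cancel in means and add in second moments. Uniformly for $i\in D_j$ and $|v|\le2Lh_j$, with $\rho=\rho_{h_j}(e_i,v)$, we obtain
$$|E'\rho|\prec h_j^2h_1,\qquad E'\rho^2=h_j^3\Big\{2\varphi(\tau)\int g(t,v/h_j)^2dt+o(1)\Big\}, \tag{A.6}$$
$$|\partial_v\rho|\prec1,\qquad |E'\partial_v\rho|\prec h_jh_1,\qquad E'(\partial_v\rho)^2\prec h_j. \tag{A.7}$$
By (A.1) and (A.6), $\|E'R(0)\|\prec\sum_jnh_j^2h_1\prec ph_1$, which is negligible relative to $\Delta_r$.

Let $V=R(0)-E'R(0)$ on the event (A.1)–(A.2), and $V=0$ elsewhere. Apply the variance bound from (T2) to each coordinate. Given only the design, $v_i/h_j$ is $\mathcal N(0,1+o(1))$. Hence (A.6) and Lemma 2 give
$$E\|V\|^2\le\{1+o(1)\}\,2\varphi(\tau)\gamma_r\,p\sum_jnh_j^3=\{1+o(1)\}\Delta_r^2 .$$

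Next let $\Theta=\{\theta:\|\theta\|\le Lh_b,\ \max_i|x_i^\top\theta|\le Lh_b\}$. We claim that
$$\sup_{\theta\in\Theta}\|R(\theta)-R(0)\|=o_P(\Delta_r). \tag{A.8}$$
Fix $\theta\in\Theta$ and a unit vector $a$, and write $a^\top\{R(\theta)-R(0)\}=\sum_i(a^\top x_i)f_i(e_i)$. By (A.7),
$$|f_i|\prec h_b,\qquad |E'f_i|\prec h_bh_jh_1,\qquad E'f_i^2\prec h_b^2h_j .$$
The mean of the sum is $\prec\sum_jnh_bh_jh_1\le2ph_1$ in absolute value. By (A.1), the $p$ largest values of $|a^\top x_i|$ have sum $\prec p$, and all other values are $\prec1$. The former indices contribute $\prec ph_b$ to the centered sum. By Bernstein's inequality and (T2), the others contribute
$$\prec\Big(p\sum_jnh_b^2h_j\Big)^{1/2}+ph_b\prec ph_b^{1/2},$$
except with probability $2e^{-pL^2}$.

Take a union bound over a $1/2$-net of unit vectors and an $N^{-2}$-net of $\Theta$, which involves $e^{O(pL)}$ pairs. On the convex set $\Theta$, the map $R$ has Lipschitz constant $\prec N$. Since $ph_1\asymp h_1^{1/2}\Delta_r$ and $ph_b^{1/2}\asymp b^{-1/4}\Delta_r$, this proves (A.8).

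For $r=1$ we have $\tilde J(\hat\beta-T_1)=R(\hat\beta-\beta_0)$. Lemma 1 and (A.8) give (A.5).

For $r\ge2$, the case $r=1$ and $p^2\le N$ imply $\max_i|x_i^\top(T_1-\hat\beta)|=O_P(p^{3/2}/N)=O_P(h_b)$. Thus $T_1-\beta_0\in\Theta$ with probability tending to one. Finally,
$$AN(\hat\beta-T_r)=\{AN(\hat\beta-T_1)-U(T_1)\}+R(T_1-\beta_0).$$
The term in braces is $o_P(\Delta_1)$ by Lemma 1(b), and (A.8) applies to the last term. □

The next lemma shows that limited information about a Gaussian matrix is concentrated in few directions. We write $\Pi_{\mathbb V}$ for orthogonal projection onto a subspace $\mathbb V$.

**Lemma 4.** *Let the law of a $t\times q$ matrix $Z$ have divergence at most $K>0$ from the standard Gaussian law, and let $k$ be a positive integer. There is a subspace $\mathbb V\subset\mathbb R^t$ of dimension at most $k$, depending only on this law, $K$ and $k$, such that every unit vector $u\perp\mathbb V$ satisfies*
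$$E\,\mathrm{KL}\{\mathrm{law}(Z^\top u\mid\Pi_{\mathbb V}Z)\,\|\,\mathcal N(0,I_q)\}\le K/k .$$

*Proof.* Let $f(\mathbb V)\in[0,K]$ be the divergence of the law of $\Pi_{\mathbb V}Z$ from its Gaussian counterpart. By the chain rule, the left side above equals $f(\mathbb V+\mathbb Ru)-f(\mathbb V)$. Starting from $\{0\}$, adjoin a vector whenever doing so increases $f$ by more than $K/k$. This stops within $k$ steps. Scanning rational vectors in a fixed order makes the choice measurable. Lower semicontinuity of divergence extends the conclusion to every $u$. □

In Lemmas 5 and 6, $\beta_0\sim\mathcal N(0,I_p/p)$. Fix an integer $m\ge2$ and divide the coordinates into $m$ nearly equal groups. For one group, of size $q$, split the design and parameter as $X=(Z,X')$ and $\beta_0=(\alpha,\beta')$. Put $p'=p-q$ and $y'=X'\beta'+\varepsilon$.

Then $y=Z\alpha+y'$, and $Z$ is independent of $(\beta_0,X',\varepsilon)$. The coordinates of $W$ in this group form $Z^\top\psi(\varepsilon)$. Let $\mathcal F_t$ be generated by $\alpha$, $Z$ and $(x_i',y_i')_{i\le t}$.

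**Lemma 5.** *Let $\mathcal I$ consist of consecutive batches ending at observation $t$, and let $h^2=p'/t$. Let $\mathbb V\subset\mathbb R^{\mathcal I}$ be an $\mathcal F_t$-measurable subspace of dimension at most $k$. Let $d$ be the distance from $(\psi(\varepsilon_i))_{i\in\mathcal I}$ to $\mathbb V$.*

*(a) If $k=o(p)$, then $d^2\ge\{1-o_P(1)\}A|\mathcal I|h^2$, with probability bounds uniform in $\mathcal I$.*

*(b) If $\mathcal I=D_j$ for fixed $j$, $r\ge1$ and $k=o(\min\{p^{r+1},\sqrt{np}\})$, then $d^2\ge\{1-o_P(1)\}\,2\varphi(\tau)\gamma_rnh^3$.*

*Proof.* Work on the event that $X'$ satisfies (A.1) with $p'$ in place of $p$. Put
$$Q=pI_{p'}+\sum_{i\le t}x_i'x_i'^\top,\qquad w_i=Q^{-1/2}x_i',\qquad s_i=\|w_i\|=\{1+o(1)\}h .$$
Let $w$ have rows $w_i^\top$, $i\in\mathcal I$. The Gaussian posterior formula gives $\varepsilon_i=e_i'+w_i^\top\xi$. Here $e_i'=E(\varepsilon_i\mid\mathcal F_t)$, and $\xi\sim\mathcal N(0,I_{p'})$ is independent of $\mathcal F_t$. Given $X'$, the vector $(e_i')$ is $\mathcal N(0,I-ww^\top)$, so (T2) applies to it with $\kappa=2$. Write $\Psi(\xi)=(\psi(e_i'+w_i^\top\xi))_{i\in\mathcal I}$.

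(a) The diagonal entries of $\operatorname{Cov}(\Psi\mid\mathcal F_t)$ lie in $[0,s_i^2]$ and have mean $\{A+o(1)\}h^2$ given $X'$. By (T2), the trace is $\{A+o_P(1)\}|\mathcal I|h^2$.

The squared Lipschitz constant of $\Psi$ is at most $\|w\|^2\le C|\mathcal I|h^2/p$. By the Poincaré inequality, this bounds both $\|\operatorname{Cov}(\Psi\mid\mathcal F_t)\|$ and $\operatorname{Var}(d\mid\mathcal F_t)$. Therefore
$$E(d^2\mid\mathcal F_t)\ge\{A+o_P(1)-Ck/p\}|\mathcal I|h^2,$$
and Chebyshev's inequality proves (a).

(b) Enlarge $\mathbb V$ by the $p'+1$ coefficient vectors of the constant and linear Hermite components of $\Psi$. This can only decrease $d$.

The component of $\Psi$ of Hermite degree greater than $r$ is $(\rho_{s_i}(e_i',w_i^\top\xi))_i$. Let $B$ be its covariance given $\mathcal F_t$. Different degrees are orthogonal, so
$$E(d^2\mid\mathcal F_t)\ge\operatorname{tr}\{(I-\Pi_{\mathbb V})B\}\ge\operatorname{tr}B-\sqrt{k+p+1}\,\|B\|_F . \tag{A.9}$$
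Given $X'$, each pair $(e_i',e_l')$ with $i\ne l$ has bounded density. Thus (A.4) and Lemma 2 give, conditionally on $X'$,
$$EB_{ii}=\{2\varphi(\tau)\gamma_r+o(1)\}h^3,\qquad EB_{ii}^2\le Ch^5,\qquad EB_{ii}B_{ll}\le Ch^6 .$$
Since $nh\asymp\sqrt{np}\to\infty$, (T2) yields $\operatorname{tr}B=\{2\varphi(\tau)\gamma_r+o_P(1)\}nh^3$.

Let $\chi_{il}=w_i^\top w_l/(s_is_l)$. The Hermite expansion gives $B_{il}^2\le B_{ii}B_{ll}\chi_{il}^{2r+2}$. With $Q_{-i}=Q-x_i'x_i'^\top$, the Sherman–Morrison formula gives, for $i\ne l$,
$$|w_i^\top w_l|\le|x_i'^\top Q_{-i}^{-1}x_l'| .$$
Here $x_i'$ is independent of $Q_{-i}^{-1}x_l'$, whose norm on our event is $O(\sqrt p/t)$. So $|\chi_{il}|$ is at most $Cp^{-1/2}$ times the modulus of a standard normal variable. It follows that
$$\|B\|_F^2=(nh^3)^2\,O_P\{(np)^{-1/2}+p^{-r-1}\},$$
and the last term of (A.9) is $o_P(nh^3)$.

It remains to bound the conditional variance of $d$. After the enlargement, $d$ depends only on the nonlinear part of $\Psi$. The Jacobian of that part has rows
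$$\{1(|\varepsilon_i|\le\tau)-\psi_{s_i}'(e_i')\}\,w_i^\top .$$
The set $\mathcal I_0=\{i\in\mathcal I:\big||e_i'|-\tau\big|\le Lh\}$ has size $O_P(nLh)$. By (A.1), the submatrix with these rows has squared norm at most $C(p+|\mathcal I_0|L)/t=O_P(L^2h)$. Outside $\mathcal I_0$, the factor in braces has conditional second moment at most $Ce^{-L^2/3}$.

The Poincaré inequality now gives $\operatorname{Var}(d\mid\mathcal F_t)=O_P(L^2h)$. This is $o_P(nh^3)$ because $nh^3\asymp ph$. Chebyshev's inequality completes the proof. □

**Lemma 6.** *Assume* **C3**. *If $\hat W$ is any function of $\beta_0$, the seed and the final state of an $M$-bit estimator, then $\|W-\hat W\|\ge\{1-o_P(1)\}\Delta_r$.*

*Proof.* The argument applies to every sequence of deterministic rules, so we may fix the seed. We may also assume $M\ge p$. By **C3**, there is an integer $k$ with $M/k=o(p)$ that meets the condition of Lemma 5(a) if $r=0$, and of Lemma 5(b) if $r\ge1$.

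Group the batches into epochs, the $l$th ending at batch $j_l$, where
$$j_0=0,\qquad j_1=1,\qquad j_{l+1}=\min\{b,\lceil(1+1/m)j_l\rceil\}.$$
The first $m$ epochs are single batches, and
$$\sum_l\frac{j_l-j_{l-1}}{j_l}\ge\sum_{l\ge2}\frac{j_{l-1}}{j_l}\log\frac{j_l}{j_{l-1}}\ge\Big\{\frac m{m+1}-o(1)\Big\}\log b. \tag{A.10}$$

Fix a coordinate group, and let $Z_l$ contain the rows of $Z$ in epoch $l$. Let $\mathcal B$ be generated by $\beta_0$, $X'$, $\varepsilon$ and all the states $S_{j_l}$. Each transition from $S_{j_{l-1}}$ to $S_{j_l}$ constrains only $Z_l$. Hence, given $\mathcal B$, the $Z_l$ are independent, and each is standard Gaussian conditioned on a set $\Omega_l$.

A transition has at most $2^M$ outcomes. The probability that $\Omega_l$ has Gaussian measure below $e^{-2M}$ is therefore at most $2^Me^{-2M}$. With probability tending to one, all the conditional laws thus have divergence at most $2M$.

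Let $\mathbb V_l$ be the subspace given by Lemma 4 with $K=2M$, or $\{0\}$ if the divergence is larger. The set $\Omega_l$ is determined by the two states, by $\alpha$, and by the values of $(x_i',y_i')$ in epoch $l$. So $\mathbb V_l$ is $\mathcal F_{nj_l}$-measurable, as Lemma 5 requires.

Decompose the part of $\psi(\varepsilon)$ in epoch $l$ as an element of $\mathbb V_l$ plus $d_lu_l$, where $d_l\ge0$ and $u_l\perp\mathbb V_l$ is a unit vector. These objects are $\mathcal B$-measurable. Let $\mathcal G$ be generated by $\mathcal B$ and all the $\Pi_{\mathbb V_l}Z_l$. Given $\mathcal G$, the vectors $\eta_l=Z_l^\top u_l$ remain independent. Use (T3) to couple them, independently, with standard Gaussian vectors $\xi_l$.

The coordinates of $W-\hat W$ in the chosen group then equal
$$a+\sum_ld_l\xi_l+\sum_ld_l\{\eta_l-\xi_l-E(\eta_l\mid\mathcal G)\},$$
where $a$ is $\mathcal G$-measurable. The terms of the last sum are conditionally independent and centered. By Lemma 4 and (T3), its squared norm has expectation, given $\mathcal B$, at most
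$$\frac{4M}k\sum_ld_l^2=o(q)\sum_ld_l^2 .$$
Given $\mathcal G$, the middle sum is $\mathcal N(0,\sum_ld_l^2\,I_q)$. By Anderson's inequality, adding $a$ cannot increase its probability of lying in a centered ball. Since $\chi_q^2/q\to1$, the squared error in this group is at least $\{1-o_P(1)\}\,q\sum_ld_l^2$.

For $r=0$, apply Lemma 5(a) to every epoch. By Markov's inequality, the epochs in which it fails by a fixed relative margin carry an $o_P(1)$ fraction of the sum on the left of (A.10). Summing over the $m$ groups gives
$$\|W-\hat W\|^2\ge\{1-o_P(1)\}\frac{m-1}{m+1}Ap^2\log b .$$
For $r\ge1$, apply Lemma 5(b) to the first $m$ epochs. This gives
$$\|W-\hat W\|^2\ge\{1-o_P(1)\}\Big(1-\frac1m\Big)^{3/2}2\varphi(\tau)\gamma_r\frac{p^{5/2}}{\sqrt n}\sum_{j\le m}j^{-3/2}.$$
As $m$ is arbitrary, the lemma follows. □

**Finite precision.** Suppose $\|\beta_0\|\le2$, which under the prior fails with exponentially small probability. Outside an event of probability smaller than every power of $1/N$, the data and all stored quantities in Algorithm 1 are bounded by a fixed power of $N$. So are the Lipschitz constants of the coefficient increments as functions of the center.

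The final formulas (3.3) also have polynomial Lipschitz constants, provided for $r\ge1$ that $\tilde J\succeq ANI_p/2$. By Lemma 1, this proviso holds with probability tending to one. On these events, keeping $O(\log N)$ bits per number changes $T_r$ and $U_r(\beta_0)$ by at most $N^{-10}$. Algorithm 1 therefore uses $O(p^{r+1}\log N)$ bits, and Lemma 3 is unaffected.

*Proof of Theorem 2.1.* Let $s=\min(r,1)$, and run Algorithm 1 of degree $s$ alongside the given estimator. By **C2**, the combined storage still satisfies **C3**. The vector
$$\hat W=U_s(\beta_0)+AN(T-T_s)$$
is a function of $\beta_0$, the seed and the combined final state. By (A.5) and $\Delta_s\asymp\Delta_r$,
$$AN(\hat\beta-T)=W-\hat W+o_P(\Delta_r).$$
Lemma 6 gives the bound under the prior, and averaging gives a deterministic sequence. For $r=0$, no step requires $\tau$ to be finite. □

*Proof of Theorem 3.1.* The storage of Algorithm 1 satisfies **C3**. Under the prior, Lemma 6 with $\hat W=U_r(\beta_0)$ shows that the vector $V$ of Lemma 3 obeys $\|V\|^2/\Delta_r^2\ge1-o_P(1)$. This nonnegative ratio has mean at most $1+o(1)$, so it tends to one in probability. Now use (A.5). In exact arithmetic, the law of $T_r-\hat\beta$ does not depend on $\beta_0$. Together with the rounding bound, this gives uniformity. □

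*Proof of Corollary 4.1.* By the two theorems, (1.3) is attainable in case (a) exactly when $\Delta_0=o(\sqrt N)$, and **C2** gives $\log b\asymp\log N$. In case (b), **C2** implies that **C3** holds for some fixed $r\ge1$. Apply Theorem 2.1 with this $r$ and Theorem 3.1 with $r=1$. Since $\Delta_r\asymp\Delta_1$, the criterion is $\Delta_1=o(\sqrt N)$, that is, $p^5=o(N^2n)$. □

*Proof of Corollary 4.2.* We may project every estimator onto the ball of radius 2. The prior mass outside that ball and the rounding failures then contribute negligibly to risks.

Under the prior, the full-data posterior mean is $\beta^*=(pI_p+X^\top X)^{-1}X^\top y$. It lies within $O_P(p/N)$ of the least squares estimator. Jensen's inequality and Theorem 2.1 with $\tau=\infty$ give
$$E\|T-\beta_0\|^2=E\operatorname{tr}(pI_p+X^\top X)^{-1}+E\|T-\beta^*\|^2\ge\frac p{N+p}+\{1-o(1)\}\frac{p^2\log b}{N^2}.$$
This is the lower bound.

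For the upper bound, use $T_0$ with $\tau=\infty$, and put $G_j=X_{D_j}^\top X_{D_j}$. Then
$$N(T_0-\beta_0)=W-\sum_j(G_j-nI_p)\theta_{j-1}.$$
The summands with $j\ge2$ are martingale differences, orthogonal to $W$ and to the first summand. The inner product of the first summand with $W$ has mean $E\operatorname{tr}(G_1-nI_p)=0$. Using $E(G_j-nI_p)^2=n(p+1)I_p$ and $EG_j^{-1}=I_p/(n-p-1)$, we obtain
$$E\|T_0-\beta_0\|^2=\frac pN+\frac{np(p+1)}{N^2(n-p-1)}\Big(1+\sum_{j=1}^{b-1}\frac1j\Big)=\frac pN+\{1+o(1)\}\frac{p^2\log b}{N^2}.\qquad\square$$
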